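\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\def\Rc{{\mathcal R}}
\def\R{{\mathbb R}}
\def\one{{\mathbf 1}}
\def\norm#1{\|#1\|}

\begin{document}

\title{On the undecidability of convergence of the greedy deterministic row-action methods with Polyak momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Polyak momentum can considerably speed up the greedy deterministic single and multiple row-action methods, but no rule is known for choosing the step-size $\alpha$ and the momentum parameter $\beta$ of the resulting mMWRK and mFDBK methods. We show that even their convergence cannot be predicted. For all rational $\alpha\in(0,2)$ and $\beta\in(0,1)$ with $\alpha>2(1-\beta)$, there is a fixed rational matrix $A$ for which no algorithm can decide, given a rational $b$ in the range of $A$, whether these methods converge when started from zero in exact arithmetic. The threshold is sharp for mMWRK, which always converges when $\alpha<2(1-\beta)$. Moreover, no algorithm can choose between such a pair $(\alpha,\beta)$ and finitely many given pairs below the threshold so that the asymptotic rate of mMWRK is always within a constant factor of the best of these choices. The results concern individual systems, not the worst case over all right-hand sides.
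\end{abstract}

\section{Introduction}

Consider a consistent system of linear equations
\begin{equation}\label{eq:sys}
Ax=b,\quad A\in\R^{m\times n}\quad{\rm and}\quad b\in\R^m,
\end{equation}
where $A$ has no zero row. The Kaczmarz method \cite{Kac} solves it by projecting the iterate onto the hyperplane of one equation at a time. Choosing the farthest hyperplane gives the maximal weighted residual Kaczmarz (MWRK) method \cite{McC,DG}. Combining all rows that pass the greedy test of Bai and Wu \cite{BW} gives the fast deterministic block Kaczmarz (FDBK) method of Chen and Huang \cite{CH}.

In \cite{WZW}, Wu, Zuo, and Wang equipped both methods with a step-size $\alpha$ and Polyak's momentum term $\beta(x^{(k)}-x^{(k-1)})$ \cite{Pol}, and named them mMWRK and mFDBK. Their analysis, modeled on that of Loizou and Richt\'arik \cite{LR}, requires $\beta$ to be smaller than $\sigma_r^2(A)/\norm{A}_F^2$. The later analysis of Su et al.\ \cite{SHZX} has a restriction of the same order. The useful parameters are much larger. In the experiments of \cite{WZW}, the pair $(\alpha,\beta)=(0.75,0.5)$ reduces the iteration count of MWRK by a factor of about $1.5$, and the pair $(0.75,0.75)$ gains a factor above $3$ for both methods. On the other hand, divergence of a closely related method with $\beta=0.7$ is reported in \cite{SHZX}. The paper \cite{WZW} closes with the problem of finding the best parameters for a given system. A first step would be a criterion that tells whether a given pair converges on that system.

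In this work, we prove that no such criterion exists, and we locate the threshold at which the difficulty begins. Let $\alpha\in(0,2)$ and $\beta\in(0,1)$ be rational, and let the methods start from zero and run in exact arithmetic.
\begin{enumerate}[(1)]
\item If $\alpha>2(1-\beta)$, then the convergence of mMWRK and mFDBK is undecidable, even when a suitable rational matrix is fixed and only the right-hand side varies (Theorem \ref{thm:main}). This covers the pair $(0.75,0.75)$.
\item If $\alpha<2(1-\beta)$, then mMWRK converges linearly on every consistent system (Theorem \ref{thm:below}). This covers the pair $(0.75,0.5)$. The proof adapts a standard heavy-ball energy argument and is included to show that (1) is sharp for mMWRK.
\item The systems in (1) can be chosen so that mMWRK either diverges or has an asymptotic rate of order $\delta$, while in the second case finitely many prescribed pairs below the threshold have rates $O(\delta^2)$. Here $\delta$ is arbitrarily small. Hence no algorithm can select among these pairs to within a constant factor (Theorem \ref{thm:choice}).
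\end{enumerate}

Failure of the heavy-ball method on smooth strongly convex functions has been studied through periodic orbits; see, for example, \cite{LRP,GTD,PT}. General piecewise affine maps can simulate Turing machines \cite{Moore,KCG}, and their stability is undecidable \cite{BBKPT}. Predicting the course of the simplex method \cite{FS} or of online gradient descent \cite{CRW} is PSPACE-hard. To the best of our knowledge, convergence has not previously been shown to be undecidable for a row-action solver of consistent linear systems.

The general simulations do not apply here, because the linear pieces of the iteration cannot be chosen freely. Each is built from an orthogonal projection, and the rows that define the pieces also decide which piece is used. The iteration is also injective when $\beta>0$, so we simulate the reversible machines of Morita \cite{Mor}. As in performance estimation \cite{DT,THG}, we treat a Gram matrix as the unknown, which makes the projection conditions linear. We first construct a system on which the method can follow every path of the flow chart of the machine at constant amplitude. This is where $\alpha>2(1-\beta)$ is needed. We then show that every small perturbation of the transition matrices along these paths can be realized exactly, and we use such a perturbation to program the machine.

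Section \ref{sec:methods} recalls the two methods. The linear systems are constructed in Section \ref{sec:con}, and the convergence results are proved in Section \ref{sec:conv}. Section \ref{sec:end} contains conclusions and open questions.

{\it Notation.} We write $\Rc(M)$, $\sigma_r(M)$, and $M_{i,:}$ for the range, the smallest nonzero singular value, and the $i$th row of a matrix $M$. The symbol $\mu_i$ denotes the $i$th coordinate vector, $\one=(1,1,1)^T$, and $G\succ0$ means that $G$ is positive definite. We put $\omega=\alpha/(1-\beta)$, $x_\ast=A^\dag b$, and $e^{(k)}=x^{(k)}-x_\ast$.

\section{The greedy deterministic row-action methods with momentum}\label{sec:methods}

Both methods use the weighted residuals $\psi_i(x)=|b_i-A_{i,:}x|^2/\norm{A_{i,:}}^2$. We always start from $x^{(0)}=x^{(1)}=0$, so that $e^{(k)}\in\Rc(A^T)$ for all $k$.

\subsection{The mMWRK method}

For $k=1,2,\cdots$, the mMWRK method \cite[Algorithm 3]{WZW} selects an index $i_k$ that maximizes $\psi_i(x^{(k)})$ and computes
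\begin{equation}\label{eq:mMWRK}
x^{(k+1)}=x^{(k)}+\alpha\frac{b_{i_k}-A_{i_k,:}x^{(k)}}{\norm{A_{i_k,:}}^2}A_{i_k,:}^T+\beta(x^{(k)}-x^{(k-1)}).
\end{equation}
Its asymptotic convergence factor on the system \eqref{eq:sys} is
\[
\rho(\alpha,\beta)=\limsup_{k\to\infty}\norm{e^{(k)}}^{1/k},
\]
and its asymptotic rate is $-\ln\rho(\alpha,\beta)$. Our results hold for every way of breaking ties.

\subsection{The mFDBK method}

The mFDBK method \cite[Algorithm 4]{WZW} forms the index set
\begin{equation}\label{eq:U}
U_k=\Big\{i\ \Big|\ \psi_i(x^{(k)})\ge\theta\max_j\psi_j(x^{(k)})+(1-\theta)\sum_j\frac{\norm{A_{j,:}}^2}{\norm{A}_F^2}\psi_j(x^{(k)})\Big\}
\end{equation}
with $\theta=1/2$, sets $\eta_k=\sum_{i\in U_k}(b_i-A_{i,:}x^{(k)})\mu_i$, and computes
\begin{equation}\label{eq:mFDBK}
x^{(k+1)}=x^{(k)}+\alpha\frac{\eta_k^T(b-Ax^{(k)})}{\norm{A^T\eta_k}^2}A^T\eta_k+\beta(x^{(k)}-x^{(k-1)}).
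\end{equation}
When $U_k$ has one element, the updates \eqref{eq:mMWRK} and \eqref{eq:mFDBK} coincide.

\section{The proposed linear systems}\label{sec:con}

Throughout this section, $\alpha\in(0,2)$ and $\beta\in(0,1)$ are fixed rational numbers with $\omega>2$.

\subsection{The machine and its graph}

A two-counter machine has finitely many states and two counters $n_1,n_2\ge0$. Its instructions are arcs between states. An instruction increments a counter, decrements it, leaves it unchanged, or tests it. A zero test can be passed only if the counter is zero, and a positive test only if it is positive. The machine is {\it deterministic and reversible} if any two instructions with a common tail or a common head are the zero test and the positive test of the same counter. Let $H$ be the undecidable set of those $j$ for which the $j$th Turing machine halts on the empty tape. Morita's simulation, applied to a universal Turing machine, gives the following result.

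\begin{lemma}[\cite{Mor}]\label{lem:morita}
There are a deterministic reversible two-counter machine and a computable sequence of integers $\nu_j\ge0$ with the following properties. No instruction enters the initial state or leaves the final state. Started with the counters $(\nu_j,0)$, the machine reaches the final state with $n_2=0$ if $j\in H$, and it runs forever if $j\notin H$.
\end{lemma}

We add two states $f_1,f_2$, a zero test of $n_2$ from the final state to $f_1$, an increment of $n_2$ from $f_1$ to $f_2$, and a positive test of $n_2$ from $f_2$ to $f_1$. The last two instructions form the {\it final loop}. The machine remains deterministic and reversible. Every run from $(\nu_j,0)$ is now infinite, and it enters the final loop exactly when $j\in H$. We delete the states that lie on no infinite walk from the initial state.

Next we define a directed graph $\Gamma$. A {\it segment} is a path with $P=13\ell$ arcs, where $\ell$ is a large integer to be chosen, and its endpoints are called {\it nodes}. Each state gives two nodes, its entry and its exit, and a segment from the former to the latter. Each instruction gives a segment from the exit of its tail to the entry of its head. Finally, a {\it ramp} with vertices $0,1,\cdots,L$, made of an even number of segments, ends at the entry $L$ of the initial state. A {\it junction} is a node with two incoming or two outgoing segments. No node has both.

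Each vertex has a {\it clock} modulo $2P$, which is $0$ at the entries and increases by one along every arc. Let $c^1,c^2,c^3$ be the coordinate vectors of $\R^3$, and let $c^4,c^5,c^6$ be their pairwise averages. Then $\one^Tc^i=1$, and the matrices $c^i(c^i)^T$ form a basis of the symmetric $3\times3$ matrices. Divide the clocks $1,\cdots,P$ into $13$ blocks of length $\ell$, of {\it types}
\[
1,2,3,4,5,6,\ 1,2,3,4,5,6,\ 1,
\]
and repeat this pattern with period $P$. Put $c_v=c^i$ if the vertex $v$ has type $i$. A {\it border vertex} is one that has a neighbor of another type. Along a path, we often index the vertices by an integer $t$ that represents their clock.

A {\it step} centered at $v$ is a walk $\tau=(u,v,w)$ with two arcs. We also include the initial step $(0,0,1)$. Each junction is the center of two steps, called {\it twins}, and every other vertex is the center of one step. Each step will give one row of the coefficient matrix.

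\subsection{Modes and designs}

A {\it program} $p$ assigns an invertible $3\times3$ matrix $M_{uv}$ to each arc and a vector $c_\tau\in\R^3$ to each step, with the convention $M_{00}=I$. The {\it idle program} $p_0$ has $M_{uv}=I$ and $c_{(u,v,w)}=c_v$.

A {\it mode} $\phi=(y,h)$ consists of values $y_v\in\R^3$ and {\it kicks} $h_\tau\in\R$ such that
\begin{equation}\label{eq:mode}
(1+\beta)y_v-\beta M_{uv}^{-T}y_u-M_{vw}^Ty_w=\alpha h_\tau c_\tau\quad\text{for every step }\tau=(u,v,w).
\end{equation}
The modes form a vector space $W(p)$. A {\it design} is a finite list of modes. We stack their values as the rows of matrices $Y_v$, and their kicks as the entries of vectors $g_\tau$. Then
\begin{equation}\label{eq:design}
(1+\beta)Y_v-\beta Y_uM_{uv}^{-1}-Y_wM_{vw}=\alpha g_\tau c_\tau^T.
\end{equation}
We call $\bar y_v=\one^Ty_v$ and $\bar Y_v=Y_v\one$ the {\it traces}. For a step $\tau$ centered at $v$, a vertex $\pi$, and an arc $(u,v)$, define
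\begin{align*}
N_\tau&=\norm{g_\tau}^2, & \Delta_\tau&=Y_v^Tg_\tau-N_\tau c_\tau,\\
D_{\tau\pi}&=g_\tau^T(\bar Y_v-\bar Y_\pi), & \Omega_{uv}&=M_{uv}^TY_v^TY_u-Y_u^TY_vM_{uv}.
\end{align*}
The error of the iteration will be $Y_v\xi$ for some $\xi\in\R^3$. If $\Delta_\tau=0$, its orthogonal projection onto the line spanned by $g_\tau$ is $(c_\tau^T\xi)g_\tau$, and \eqref{eq:design} becomes an update of the form \eqref{eq:mMWRK}. The numbers $D_{\tau\pi}$ will control the greedy selection.

Multiplying \eqref{eq:design} by $Y_v^T$ and subtracting the transpose gives
\begin{equation}\label{eq:wr}
\Omega_{vw}-\beta M_{uv}^{-T}\Omega_{uv}M_{uv}^{-1}=\alpha(\Delta_\tau c_\tau^T-c_\tau\Delta_\tau^T),\qquad \Omega_{00}=0.
\end{equation}
This identity reflects the conformally symplectic nature of the heavy-ball iteration \cite{FSRV}.

The four quantities above are linear functions of the symmetric tensor $G=\sum\phi\phi^T$ on $W(p)$, where the sum runs over the list. We extend them by linearity to all symmetric tensors. Designs correspond to positive semidefinite $G$, and $G\succ0$ means that the list spans $W(p)$. Sums, weights, and averages of designs always refer to $G$. We write $\phi\circ\phi'=\phi\phi'^T+\phi'\phi^T$.

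The following facts concern the idle program.

\begin{enumerate}[(F1)]
\item Along a path, \eqref{eq:mode} has the two equivalent forms
\begin{equation}\label{eq:forms}
y_{t+1}-y_t=\beta(y_t-y_{t-1})-\alpha h_tc_t,\qquad y_{t+1}-\beta y_t=y_t-\beta y_{t-1}-\alpha h_tc_t.
\end{equation}
Without kicks, $y_t$ is a constant plus a constant times $\beta^t$. On a segment with given $y_0,y_1$, the pair $(y_{P-1},y_P)$ is an invertible affine function of $\sum_{t=1}^{P-1}h_tc_t$ and $\sum_{t=1}^{P-1}\beta^{-t}h_tc_t$. Two kicks of each of the types $1,2,3$ give these sums any values. Hence any values on the first arc can be {\it steered} to any values on the last arc. An {\it inner mode} is one that vanishes outside one segment and on the first and last arcs of that segment. A sequence $h_1,\cdots,h_{P-1}$ consists of the kicks of an inner mode exactly when both sums vanish.

\item If $h_t$ has period $2P$ and $\sum_{t=1}^{2P}h_tc_t=0$, then \eqref{eq:forms} has a solution of period $2P$, unique up to a constant. Indeed, the first form has a unique periodic solution for the differences, and they sum to zero.

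\item For $j=1,2,3$, let $\chi_j$ be the constant mode with $y_v=c^j$ and $h_\tau=0$. For any mode $\phi=(y,h)$, the tensor $\chi_j\circ\phi$ has $N=0$, $D=0$, and $\Delta_\tau=h_\tau c^j$.

\item If $v$ is not a border vertex, there is a mode $s_v$, called a {\it spike}, with the value $c_v$ at $v$ and the value zero elsewhere. For $v\ne0$, its kicks at the steps centered before, at, and after $v$ are $-1/\alpha$, $(1+\beta)/\alpha$, and $-\beta/\alpha$. Inside a block, the tensor $s_{t-1}\circ s_{t+1}$ has $\Delta_t=-2\beta\alpha^{-2}c_t$ and $\Delta=0$ at all other steps.

\item For $1\le i\le3$, let $a^i_t$ be zero at the start of a segment, rise linearly to $1$ over the middle half of the first block of type $i$, and fall linearly to $0$ over the middle half of the second block of that type. Elsewhere it is constant. For $i<j\le3$, the values $y_t=a^i_tc^i\pm a^j_tc^j$ define an inner mode $\phi_{ij}^\pm$. Its kicks are $O(1/\ell)$, and they sum to $-1/\omega$ over a rise by $1$. Therefore this mode satisfies
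\begin{equation}\label{eq:loop}
\sum_t\Delta_tc_t^T=\pm\frac1\omega\big(c^j(c^i)^T-c^i(c^j)^T\big)+\text{a symmetric matrix of size }O(1/\ell).
\end{equation}
For the last term, we used $\sum_t a_t((1+\beta)a_t-\beta a_{t-1}-a_{t+1})=\frac{1+\beta}{2}\sum_t(a_{t+1}-a_t)^2$.
\end{enumerate}

\subsection{A rank lemma}

Let $\Phi_p$ be the linear map that sends $G$ to the collection of all $\Delta_\tau$, all $\Omega_{uv}$, and the numbers $N_\tau$ of the twins. Let $Z(p)$ be the space of all such collections in which the $\Omega_{uv}$ are skew-symmetric and \eqref{eq:wr} holds. The image of $\Phi_p$ lies in $Z(p)$. For the idle program, there is no further restriction.

\begin{lemma}\label{lem:rank}
For $p=p_0$, the equations \eqref{eq:mode} are linearly independent, and the image of $\Phi_{p_0}$ is $Z(p_0)$.
\end{lemma}

\begin{proof}
At each node, choose an arc that is common to the steps centered there. At the vertex $0$, take the formal arc $(0,0)$. The values on this arc and the kicks of these steps can be prescribed freely. Since $\beta>0$, the equations at the node then determine the values at the remaining neighbors. By (F1), such data at all the nodes extend along the segments. The same argument works if arbitrary terms are added to the right-hand sides of \eqref{eq:mode}, which proves the independence. It also shows that data at one node extend to a mode that vanishes at all other nodes and their neighbors.

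Now take an element of $Z(p_0)$. We reduce it to zero by subtracting elements of the image.

First we treat each node, using the modes just described. At a junction, tensors $\phi\phi^T$ with the twin kicks $(1,0)$ and $(0,1)$ remove the two numbers $N_\tau$. Next, the matrices $y_vy_u^T-y_uy_v^T$ span the skew-symmetric matrices, so modes without kicks at the node remove $\Omega$ on the chosen arc. Finally, tensors $\chi_j\circ\phi$, with $\phi$ vanishing on the chosen arc, remove $\Delta$ at the node without undoing the previous work. By \eqref{eq:wr}, $\Omega$ now vanishes on every arc at the node.

Then we treat each segment. Put
\[
\Lambda=\sum_{t=1}^{P-1}\Delta_tc_t^T\quad{\rm and}\quad\Lambda'=\sum_{t=1}^{P-1}\beta^{-t}\Delta_tc_t^T.
\]
As $\Omega$ vanishes on the first and last arcs, \eqref{eq:wr} shows that $\Lambda'$ is symmetric. This remains true when tensors of inner modes are subtracted. We remove the skew-symmetric part of $\Lambda$ by \eqref{eq:loop}. We then remove both symmetric matrices by the tensors $s_{t-1}\circ s_{t+1}$, taken at two vertices of each of the six types. Now $\Lambda=\Lambda'=0$. By (F1), the $j$th components of the $\Delta_t$ are the kicks of an inner mode $\phi_j$. Subtracting the image of $\sum_j\chi_j\circ\phi_j$ leaves $\Delta=0$, and hence $\Omega=0$.
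\end{proof}

\subsection{A periodic design}

Let $\Gamma^\infty$ be the graph $\Gamma$ with its ramp prolonged to all negative integers, and with $(-1,0,1)$ in place of the initial step. On this graph, we allow infinite lists in which only finitely many modes are nonzero at each vertex.

At each node, we define six {\it node modes}. At the node and its neighbors, they equal $c^j$ or $\beta^tc^j$, where $j\le3$ and $t=-1,0,1$ is the position relative to the node. They are steered from zero along each incoming segment and to zero along each outgoing segment, by the same kicks for all nodes.

\begin{lemma}\label{lem:per}
There are $\ell$, $\gamma>0$, $\varepsilon>0$, and a design on $\Gamma^\infty$ for the idle program, with bounded matrices $Y_v$, such that:
\begin{enumerate}[(a)]
\item $N_\tau=1$ for all $\tau$;
\item $\Delta_\tau$ depends only on the clock of the center of $\tau$, and $\sum_{t=1}^{2P}\Delta_tc_t^T=0$;
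\item if $\tau$ is centered at $v$, then $g_\tau^T\bar Y_v$ and all $D_{\tau\pi}$ with $\pi\ne v$ lie in $[\gamma,2-\gamma]$;
\item the design contains all spikes, all node modes, and a basis of the inner modes of each segment, each with weight at least $2\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
We proceed in three parts.

{\it Part 1: separating different clocks.} A scalar sequence $\bar y_t$ of period $2P$ determines kicks through
\begin{equation}\label{eq:trace}
\alpha h_t=(1+\beta)\bar y_t-\beta\bar y_{t-1}-\bar y_{t+1}.
\end{equation}
If $\sum_{t=1}^{2P}h_tc_t=0$, then (F2) gives a mode that depends only on the clock. With the normalization $y_0=\bar y_0c_0$, its trace is $\bar y$. We use two families of such modes.

For the first family, take any vectors $\bar Y_1,\cdots,\bar Y_P$ and extend them by $\bar Y_{t+P}=-\bar Y_t$. The sum condition holds because $c_t$ has period $P$. Suppose that these vectors are orthogonal and have squared length $d$. Then
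\[
N_\tau=\frac{2(1+\beta+\beta^2)d}{\alpha^2},\qquad g_\tau^T\bar Y_v=\frac{(1+\beta)d}{\alpha}=\kappa_1N_\tau,\qquad\kappa_1:=\frac{\alpha(1+\beta)}{2(1+\beta+\beta^2)}<1.
\]
Moreover, $\alpha D_{\tau\pi}/d$ equals $2+2\beta$ if the clocks of $v$ and $\pi$ differ by $P$, and it lies in $[\beta,2+\beta]$ if they are different modulo $P$.

For the second family, we use $\omega>2$ to fix an integer $q$ with
\[
\kappa_2:=\frac\omega2\,\frac{1-\beta^q}{1+\beta^q}>1,
\]
and we let $\ell$ be a multiple of $4q$. Define
\[
\bar y_t=\kappa_2-\omega\frac{1-\beta^t}{1+\beta^q}\quad(0\le t\le q),\qquad\bar y_{t+q}=-\bar y_t.
\]
By \eqref{eq:trace}, the kicks are $h_{iq}=(-1)^i$ and zero otherwise, so they sum to zero on each block. Also $|\bar y_t|\le\kappa_2=\bar y_0$. The shifts of this sequence by $0,\cdots,q-1$ thus form a design with $N_\tau=1$, $g_\tau^T\bar Y_v=\kappa_2$, and $0\le D_{\tau\pi}\le2\kappa_2$. Here $D_{\tau\pi}=0$ if the clocks agree modulo $P$.

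Choose $\lambda\in(0,1)$ with $(1-\lambda)\kappa_1+\lambda\kappa_2=1$. Give the second family the weight $\lambda$, and choose $d$ so that the first has $N_\tau=1-\lambda$. Their sum has $N_\tau=g_\tau^T\bar Y_v=1$. For different clocks, $D_{\tau\pi}$ either equals $2(1-\lambda)\kappa_1$ or lies in $[\beta d/\alpha,2-\beta d/\alpha]$. So it lies in a compact subinterval of $(0,2)$ that does not depend on $\ell$.

{\it Part 2: cancelling the sum in (b).} We introduce nine variables in $[-\eta,\eta]$, namely $\vartheta_i$ for $i\le6$ and $\vartheta_{ij}$ for $i<j\le3$. In the first family, change the squared lengths at the clocks of type $i$ to $d(1+\vartheta_i)$. Repeat $\phi_{ij}^+$ and $\phi_{ij}^-$ on all segments to obtain two modes of period $P$, and add these with the weights $\ell(\eta+\vartheta_{ij})$ and $\ell\eta$. They contribute $O(\eta/\ell)$ to $N_\tau$, and $O(\eta)$ to $D_{\tau\pi}$ and $g_\tau^T\bar Y_v$.

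We then restore $N=1$ by changing the inner products $\bar Y_{t-1}^T\bar Y_{t+1}$ of the first family. Among the numbers $N$ and $g^T\bar Y$ in (a) and (c), this inner product enters only $N_t=N_{t+P}$, with the coefficient $2\beta/\alpha^2$. The changes are $O(\eta)$, uniformly in $\ell$. We fix $\eta$ so small that the Gram matrix of the first family stays diagonally dominant and that (c) holds, with some margin, for different clocks.

Let $\Lambda(\vartheta)=\sum_{t=1}^{2P}\Delta_tc_t^T$, which is an affine function of $\vartheta$. We evaluate it as $\ell\to\infty$, beginning with the two families. Their traces $\bar Y_t$ are bounded, so by \eqref{eq:trace} all sums of consecutive $g_t$ are bounded. The first form in \eqref{eq:forms} bounds $Y_{t+1}-Y_t$. As a period has only $26$ blocks, the second form bounds $Y_{t+1}-\beta Y_t$. Hence $Y_t=O(1)$. On a block with first clock $t_0$ and $c_t=c$, it follows that
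\[
Y_t=\bar Y_tc^T+X+\beta^{t-t_0}X'
\]
with bounded matrices $X$ and $X'$. The sum of the $\Delta_t$ over this block is therefore $\sum_t(g_t^T\bar Y_t-N_t)c+O(1)$. For the two families together, $g_t^T\bar Y_t=1+(1+\beta)d\vartheta_i/\alpha$ on the type $i$, and $N_t=1-O(1/\ell)$. Including \eqref{eq:loop}, we obtain
\[
\frac{\Lambda(\vartheta)}{2\ell}=\frac{(1+\beta)d}{\alpha}\sum_{i=1}^6m_i\vartheta_ic^i(c^i)^T+\frac1\omega\sum_{i<j\le3}\vartheta_{ij}\big(c^j(c^i)^T-c^i(c^j)^T\big)+O(1/\ell)
\]
uniformly on the cube, where $m_1=3$ and $m_2=\cdots=m_6=2$. The main term is an isomorphism from $\R^9$ onto $\R^{3\times3}$. We fix $\ell$ so large that $\Lambda$ is invertible and has its zero in the interior of the cube.

{\it Part 3: separating vertices with the same clock.} So far, $D_{\tau\pi}=0$ if $\pi\ne v$ has the clock of $v$. We build an auxiliary design for which these numbers are at least $1$.

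Begin with all node modes and a copy of one fixed basis of inner modes on each segment. Their contributions to $D$ are bounded. Next, consider the inner mode that equals $c^1$ from the middle of the first block to the middle of the last block, and zero elsewhere. For each border vertex, subtract from it the spike at the neighbor of that vertex in the same block. The resulting mode has trace $1$ and a positive kick at each border vertex of the segment. Placing a separate copy on each segment with a large weight gives $D_{\tau\pi}\ge1$ when $v$ is a border vertex. Finally, all spikes together contribute $0$ if $v$ is a border vertex, and $(1+\beta)/\alpha$ otherwise. A still larger weight on them settles the remaining cases.

The numbers $N_\tau$ and the vectors $\Delta_\tau$ of the auxiliary design depend only on the clock modulo $P$. Add this design with a small weight $2\varepsilon$ and restore $N=1$ as in Part 2. This moves the zero of $\Lambda$ by $O(\varepsilon)$. We take $\vartheta$ at the new zero. For small $\varepsilon$, all four assertions hold with some $\gamma>0$.
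\end{proof}

\subsection{Starting from rest}

We now return to the finite graph and remove the vectors $\Delta_\tau$. We also set aside one mode, which will provide an extra row for controlling the set $U_k$.

\begin{lemma}\label{lem:exact}
There are a ramp length $L$, a number $\zeta\in(0,1)$, a tensor $G_0$, and a mode $\phi_\ast$ on $\Gamma$, for the idle program, such that:
\begin{enumerate}[(a)]
\item $G_0-\phi_\ast\phi_\ast^T\succ0$, all $\Delta_\tau$ vanish, and $N_\tau=1$ for the twins;
\item $\phi_\ast$ has the value $c^1$ at the junctions and $(1-\zeta)c^1$ at all other vertices;
\item if $\tau$ is centered at $v$ and $\pi\ne v$, then
\[
\frac{|g_\tau^T\bar Y_\pi|}{\norm{g_\tau}}<1-\zeta<\frac{g_\tau^T\bar Y_v}{\norm{g_\tau}}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Take the design of Lemma \ref{lem:per} and denote its vectors $\Delta_t$ by $\widehat\Delta_t$. Let $J$ be the number of junctions, and fix $\zeta\in(0,\gamma)$ with $2J\zeta^2\le\varepsilon$. Here we first decrease $\gamma$ so that $\gamma\le\min\{\alpha\beta(1-\beta^2),2-\alpha\}$.

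Define $a_0=1$ and $a_i=(1-\beta^2a_{i-1}^2)^{1/2}$, so that $1-\beta^2\le a_i^2\le1$. For an integer $s\ge1$, consider the following traces. First, take the traces of the given design and replace them by zero at the ramp vertices $0,\cdots,s$. Second, for $0\le i\le s$, take the trace that equals $\alpha a_i$ at the ramp vertices $0,\cdots,i$ and zero elsewhere. Its only kicks are $a_i$ at $i$ and $-\beta a_i$ at $i+1$.

For the step centered at a ramp vertex $t<s$, these traces give $N_t=1$. They give $D_{t\pi}=\alpha\beta a_{t-1}^2$ if $\pi$ precedes $t$, and $D_{t\pi}=\alpha a_t^2$ for every other $\pi\ne t$. For a step centered beyond $s+1$, they give $N_\tau=1$, and $D_{\tau\pi}$ is one of the numbers in Lemma \ref{lem:per}(c). At the two remaining steps, $N$ and $D$ are bounded independently of $s$. Averaging over $s=1,\cdots,T$ therefore gives
\begin{equation}\label{eq:approx}
|N_\tau-1|\le\epsilon_0\quad{\rm and}\quad\gamma-\epsilon_0\le D_{\tau\pi}\le2-\gamma+\epsilon_0\quad(\pi\ne v),
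\end{equation}
with $\epsilon_0=O(1/T)$. We fix $T$ so large that
\begin{equation}\label{eq:margin}
\frac{1-\gamma+2\epsilon_0}{\sqrt{1-\epsilon_0}}<1-\zeta<\sqrt{1-\epsilon_0}.
\end{equation}
The corrections below change $N$ and $D$ so little that both formulas remain valid with a slightly larger $\epsilon_0$.

We turn these traces into modes. For each trace, solve \eqref{eq:mode} along the ramp with its kicks, beginning with the initial step. For $t>s$, the solution differs from the original mode, or from zero for a trace of the second kind, by a constant plus a multiple of $\beta^t$. Choose $y_0$ so that the constant vanishes. The trace of the solution differs from the prescribed trace by a constant, which is then zero. Only finitely many modes are altered, and their number does not depend on $L$. On the last segment of the ramp, we steer the remaining differences to zero by kicks of size $O(\beta^L)$.

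The resulting design on $\Gamma$ agrees with the given one from the last arc of the ramp onward. We add, with a tiny weight, a basis of the modes that vanish from that arc onward. The list now spans $W(p_0)$. Indeed, at the entries and exits, the kicks of any mode can be removed by spikes at neighboring vertices, and the remaining values there by node modes. What is left is a sum of inner modes and a mode that vanishes from the last arc of the ramp onward. Thus the tensor $G$ of the design satisfies
\begin{equation}\label{eq:split}
G':=G-\varepsilon\sum_{v\ {\rm junction}}s_vs_v^T\succ0.
\end{equation}

Consider the matrix
\[
\Theta=\sum_{t=0}^{L-1}\beta^{L-1-t}\Delta_tc_t^T-\sum_{t=-\infty}^{L-1}\beta^{L-1-t}\widehat\Delta_tc_t^T.
\]
The two designs have the same $\Omega_{L-1,L}$, so \eqref{eq:wr} shows that $\Theta$ is symmetric. Apart from the modes of tiny weight, we have $\Delta_t-\widehat\Delta_t=O(\beta^t)$ on the ramp, with a constant independent of $L$. Hence $\Theta$ is as small as we wish if we first take $L$ large and then the tiny weight small. By (F4), we can make $\Theta=0$ by adding multiples of size $O(\norm{\Theta})$ of six tensors $s_{t-1}\circ s_{t+1}$ on the last segment of the ramp. The spikes there have weight at least $2\varepsilon$, so \eqref{eq:split} is preserved.

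For $j=1,2,3$, there is now a mode $\phi_j$ whose kicks are the $j$th components of the $\Delta_\tau$. From the last arc of the ramp onward, take the periodic solution provided by Lemma \ref{lem:per}(b) and (F2). On the ramp, solve \eqref{eq:mode} from the initial step. By \eqref{eq:forms} and $\Theta=0$, the two solutions have the same difference $y_L-y_{L-1}$, so they match for a suitable $y_0$.

Put $\phi_\ast=(1-\zeta)\chi_1+\zeta\sum_{v\ {\rm junction}}s_v$, which satisfies (b), and
\[
G_0=G-\sum_{j=1}^3\chi_j\circ\phi_j+(R_0^2+2)\sum_{j=1}^3\chi_j\chi_j^T.
\]
By (F3), $G_0$ has $\Delta=0$ and the same $N$ and $D$ as $G$. The numbers $N_\tau=1$ of the twins have not been changed. Since $2J\zeta^2\le\varepsilon$, the Cauchy--Schwarz inequality gives
\[
G_0-\phi_\ast\phi_\ast^T\succeq G'-R_0^{-2}\sum_{j=1}^3\phi_j\phi_j^T,
\]
which is positive definite for large $R_0$. This proves (a). Finally, $\Delta_\tau=0$ gives $g_\tau^T\bar Y_v=N_\tau$ and $g_\tau^T\bar Y_\pi=N_\tau-D_{\tau\pi}$. So (c) follows from \eqref{eq:approx} and \eqref{eq:margin}.
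\end{proof}

\section{Convergence analyses}\label{sec:conv}

We first treat the parameters below the threshold. The mMWRK method is the heavy-ball method applied to the convex function $\frac12\max_i\psi_i$. The next proof uses the auxiliary sequence of Ghadimi et al.\ \cite{GFJ}; see also \cite{GTD2} for nonsmooth functions of this kind.

\begin{theorem}\label{thm:below}
Let $0\le\beta<1$ and $0<\alpha<2(1-\beta)$. Then the mMWRK method converges linearly to $x_\ast$ on every consistent system \eqref{eq:sys}.
\end{theorem}

\begin{proof}
Let $r_k=\max_i\psi_i(x^{(k)})^{1/2}$. Let $a_k$ be the selected row, written as a unit column vector with the sign for which $a_k^Te^{(k)}=r_k$. Put $\kappa=\beta/(1-\beta)$,
\[
z_k=e^{(k)}+\kappa(e^{(k)}-e^{(k-1)}),\quad{\rm and}\quad V_k=\norm{z_k}^2+\omega\kappa r_{k-1}^2.
\]
Formula \eqref{eq:mMWRK} reads $z_{k+1}=z_k-\omega r_ka_k$. Since $a_k^Te^{(k-1)}\le r_{k-1}$, we have $a_k^Tz_k\ge(1+\kappa)r_k-\kappa r_{k-1}$. With $2r_kr_{k-1}\le r_k^2+r_{k-1}^2$, it follows that
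\begin{equation}\label{eq:energy}
V_{k+1}\le V_k-\omega(2-\omega)r_k^2.
\end{equation}
As $e^{(k)}\in\Rc(A^T)$, we have $r_k\ge\sigma_r(A)\norm{e^{(k)}}/\norm{A}_F$. Hence $V_{k+1}\le V_k\le C(r_k^2+r_{k-1}^2)$ for a constant $C$. Two applications of \eqref{eq:energy} give $(1+\omega(2-\omega)/C)V_{k+1}\le V_{k-1}$. So $V_k$ decays geometrically, and by \eqref{eq:energy} so do $r_k$ and $\norm{e^{(k)}}$.
\end{proof}

Now we turn to the parameters above the threshold.

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,2)$ and $\beta\in(0,1)$ be rational with $\alpha>2(1-\beta)$. There is an integer $P$ such that, for every sufficiently small rational $\delta>0$, there are a rational matrix $A$ and a computable sequence of rational vectors $b^{(j)}\in\Rc(A)$ with the following properties. On the system $Ax=b^{(j)}$, the mMWRK and mFDBK methods started from zero generate the same iterates, no tie occurs in the maximal weighted residual, and:
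\begin{enumerate}[(1)]
\item if $j\in H$, then $x^{(k)}\to x_\ast$ and $\rho(\alpha,\beta)=(1-\delta)^{1/(2P)}$;
\item if $j\notin H$, then $\norm{x^{(k)}}\to\infty$, $\rho(\alpha,\beta)=(1+\delta)^{1/(2P)}$, and $\norm{e^{(k)}}\ge\norm{x_\ast}/2$ for all $k$.
\end{enumerate}
In particular, for this fixed matrix, no algorithm can decide from a rational $b\in\Rc(A)$ whether either method converges.
\end{theorem}

\begin{proof}
Take $\Gamma$, $G_0$, and $\phi_\ast$ from Lemma \ref{lem:exact}. Fix a design for $G_0$ whose first mode is $\phi_\ast$, and append the three modes $R\chi_j$. This preserves all assertions of the lemma. We call the result the {\it base design} and keep the name $G_0$ for its tensor. In the three new coordinates, all $g_\tau$ vanish, and $\norm{\bar Y_v}^2=3R^2+O(1)$. We fix $R$ so large that the norms $\norm{\bar Y_v}$ differ from each other by factors less than $3/2$. From now on, the constants in $O(\delta)$ depend only on the base design.

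{\it The program.} We encode the counters by
\[
\xi(n_1,n_2)=\big(1+\delta(1+\delta)^{-n_1},\ 1+\delta(1+\delta)^{-n_2},\ 1\big)^T=\one+O(\delta).
\]
The linear map $B_i$ that replaces $\xi_i$ by $\xi_3+(\xi_i-\xi_3)/(1+\delta)$ increments the counter $n_i$. The vector
\[
l_i=\mu_i-\Big(1+\frac{\delta(2+\delta)}{2+2\delta}\Big)\mu_3
\]
tests this counter, because
\begin{equation}\label{eq:test}
l_i^T\xi(n_1,n_2)=\frac{\delta^2}{2+2\delta}\ \text{ if }n_i=0,\qquad l_i^T\xi(n_1,n_2)\le-\frac{\delta^2}{2+2\delta}\ \text{ if }n_i>0.
\end{equation}
On a middle arc of the segment of each instruction, we put the matrix $(1+\delta)B_i$ for an increment, $(1+\delta)B_i^{-1}$ for a decrement, and $(1+\delta)I$ otherwise. For the two instructions of the final loop, the scalar factor $1+\delta$ is replaced by $1-\delta$. All other arcs keep the identity.

By determinism and reversibility, the twins at each junction belong to the zero test and the positive test of one counter $n_i$. We give them $c_\tau=c^1+\delta l_i$ and $c_\tau=c^1-\delta l_i$, respectively. All other steps keep their vectors. This defines a rational program $p=p_0+O(\delta)$.

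{\it Its realization.} By Lemma \ref{lem:rank}, the space $W(p)$ has a basis that depends rationally on $p$ near $p_0$. We use it to identify modes with vectors and tensors with matrices. By the same lemma and the semicontinuity of rank,
\[
\dim Z(p)\le\dim Z(p_0)=\operatorname{rank}\Phi_{p_0}\le\operatorname{rank}\Phi_p\le\dim Z(p).
\]
So $\Phi_p$ has constant rank and maps onto $Z(p)$. The collection with $\Delta=0$, $\Omega=0$, and $N_\tau=1$ for the twins belongs to $Z(p)$ and equals $\Phi_{p_0}(G_0)$. It therefore equals $\Phi_p(G)$ for some $G=G_0+O(\delta)$. These are linear equations with rational coefficients, so $G$ can be taken rational.

The values of a mode at the junctions can be prescribed freely for $p_0$, as shown in the proof of Lemma \ref{lem:rank}, and hence also for $p$. Thus there is a rational mode $\phi=\phi_\ast+O(\delta)$ in $W(p)$ that equals $c^1$ at every junction. The matrix $S=G-\phi\phi^T$ is rational and positive definite. By the $LDL^T$ factorization and the four-square theorem, it is a sum of matrices $\phi'\phi'^T$ with rational vectors $\phi'$. We obtain a rational design for $G$ whose first mode is $\phi$.

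This design is close to the base design up to an isometry. Indeed, let the rows of $X_0$ be the modes of the base design other than $\phi_\ast$, and put $S_0=X_0^TX_0$. The mode $\phi$ and the rows of $X_0S_0^{-1/2}S^{1/2}=X_0+O(\delta)$ form another design for $G$. In these two designs for $G$, the vectors $g_\tau$, the columns of the $Y_v$, and the first coordinate vector $\mu_1$ have the same inner products.

Let $A$ consist of the rows $g_\tau^T$ of the rational design and one extra row $Q\mu_1^T$, where $Q$ is a large integer. Put
\[
x^\circ=-Y_0\,\xi(\nu_j,0)\quad{\rm and}\quad b^{(j)}=Ax^\circ.
\]

{\it The iterates.} The run of the machine determines a walk $v_0=v_1=0,v_2,\cdots$ in $\Gamma$. Define $\xi^{(0)}=\xi^{(1)}=\xi(\nu_j,0)$ and $\xi^{(k+1)}=M_{v_kv_{k+1}}\xi^{(k)}$. Then $\xi^{(k)}=t_k\xi(n_1,n_2)$, where $n_1,n_2$ are the current counters and $t_k$ is the product of the factors $1\pm\delta$ passed so far. We claim that, for both methods,
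\begin{equation}\label{eq:sim}
x^{(k)}-x^\circ=Y_{v_k}\xi^{(k)}.
\end{equation}
This is true for $k=0,1$. Assume it up to $k$, and let $\tau=(v_{k-1},v_k,v_{k+1})$. We compare the numbers $\psi_i(x^{(k)})^{1/2}/t_k$, which we call levels.

Suppose that $v_k$ is not a junction. The extra row has the level $1-\zeta+O(\delta)$. By Lemma \ref{lem:exact}(c), for small $\delta$ the row of $\tau$ has a higher level, and all other rows have lower levels.

Suppose that $v_k$ is a junction, and write $\xi=\xi(n_1,n_2)$. The extra row has the level $(c^1)^T\xi=1+O(\delta)$. Since $\Delta=0$ and the twins have unit norm, their levels are $(c^1)^T\xi\pm\delta l_i^T\xi$. The run is about to pass the test that belongs to $\tau$, or it has just passed it. By \eqref{eq:test}, the level of $\tau$ is therefore above that of the extra row by at least $\delta^3/(2+2\delta)$, and the level of its twin is below it. All other levels are below it by Lemma \ref{lem:exact}(c).

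In both cases, the row of $\tau$ has the highest level, the extra row has the second highest, and the gap between them is bounded below independently of $k$ and $j$. All levels are uniformly bounded and do not depend on $Q$. As $Q\to\infty$, the weighted mean in \eqref{eq:U}, divided by $t_k^2$, tends uniformly to the squared level of the extra row. So for one sufficiently large $Q$, the set $U_k$ contains only the row of $\tau$. Both methods then perform \eqref{eq:mMWRK} with this row. By $\Delta_\tau=0$ and \eqref{eq:design},
\[
x^{(k+1)}-x^\circ=(1+\beta)Y_{v_k}\xi^{(k)}-\beta Y_{v_{k-1}}\xi^{(k-1)}-\alpha(c_\tau^T\xi^{(k)})g_\tau=Y_{v_{k+1}}\xi^{(k+1)}.
\]
This proves \eqref{eq:sim}. By the choice of $R$, for small $\delta$ we also have
\begin{equation}\label{eq:size}
t_k\norm{x^\circ}/2\le\norm{x^{(k)}-x^\circ}\le2t_k\norm{x^\circ}.
\end{equation}

One instruction is executed every $2P$ iterations. If $j\in H$, all but finitely many of the factors in $t_k$ are $1-\delta$. If $j\notin H$, all of them are $1+\delta$. It remains to check that $x^\circ=x_\ast$. For $j\in H$, the vector $x^\circ$ is the limit of the iterates, so it lies in $\Rc(A^T)$. Since $H$ is undecidable, there are two indices in $H$ with different values of $\nu_j$. Every vector $\xi(\nu,0)$ is a linear combination of the two corresponding vectors. Hence $x^\circ\in\Rc(A^T)$, that is, $x^\circ=x_\ast$, for every $j$. Assertions (1) and (2) now follow from \eqref{eq:size}.
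\end{proof}

\begin{remark}
The experiments in \cite{WZW} use the stopping test $\norm{e^{(k)}}^2/\norm{x_\ast}^2\le10^{-12}$. By Theorem \ref{thm:main}, it is undecidable whether this test is ever met. Moreover, no computable function of $b$ bounds the iteration count of the convergent runs on the matrix $A$, since such a bound would decide $H$.
\end{remark}

\begin{remark}
The proof works for every fixed $\theta\in(0,1]$ in \eqref{eq:U}. As $U_k$ has one element, the theorem also holds if the working row is drawn from $U_k$ at random. This covers the greedy randomized Kaczmarz method with momentum \cite{SHZX} when it uses the index set \eqref{eq:U}.
\end{remark}

One might avoid the difficulty by always staying below the threshold. To see what this costs, we need a lower bound.

\begin{lemma}\label{lem:slow}
Let $0\le\beta<1$ and $0<\alpha<2(1-\beta)$. Fix unit vectors $\hat a_1,\cdots,\hat a_m$, and let $\Pi$ be the orthogonal projector onto the orthogonal complement of their span. There is a constant $C$ such that the following holds for all small $\epsilon>0$. If the $i$th normalized row of $A$ is within $\epsilon$ of $\hat a_i^T$ for every $i$, and
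\begin{equation}\label{eq:init}
\norm{\Pi e^{(1)}}^2>\norm{(I-\Pi)e^{(1)}}^2+\frac{\omega\beta}{1-\beta}\max_i\psi_i(x^{(1)}),
\end{equation}
then the mMWRK method has $\rho(\alpha,\beta)\ge1-C\epsilon^2$.
\end{lemma}

\begin{proof}
With the notation of the proof of Theorem \ref{thm:below}, put
\[
u_k=\norm{\Pi z_k},\quad F_k=V_k-u_k^2,\quad J_k=u_k^2-F_k,\quad{\rm and}\quad\varpi=\omega(2-\omega).
\]
Assumption \eqref{eq:init} says that $J_1>0$. As $\norm{\Pi a_k}\le\epsilon$, we have $u_{k+1}^2\ge u_k^2-2\omega\epsilon r_ku_k$. Together with \eqref{eq:energy}, this gives
\[
J_{k+1}-J_k\ge\varpi r_k^2-4\omega\epsilon r_ku_k\ge\frac\varpi2r_k^2-C_1\epsilon^2u_k^2,\qquad C_1=\frac{8\omega^2}{\varpi}.
\]
Define $t>1$ by $1-1/t=2C_1\epsilon^2$, and write $[f]=\sum_{k\ge1}t^kf_k$. Suppose that $\rho(\alpha,\beta)^2t<1$, so that all the sums below converge. Multiplying by $t^k$ and summing yields
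\begin{equation}\label{eq:sum}
J_1+C_1\epsilon^2[u^2]+\frac\varpi2[r^2]\le2C_1\epsilon^2[F].
\end{equation}

We estimate $[F]$. There is $\sigma>0$, depending only on the $\hat a_i$, such that
\[
\sigma\norm{(I-\Pi)e^{(k)}}\le r_k+\epsilon\norm{e^{(k)}}.
\]
Moreover, $e^{(1)}=z_1$ and $e^{(k)}=\beta e^{(k-1)}+(1-\beta)z_k$. By convexity, $(1-\beta t)[\norm{\Pi e}^2]\le[u^2]$. Since $F_k=\norm{(I-\Pi)z_k}^2+\omega\kappa r_{k-1}^2$ and $e^{(0)}=e^{(1)}$, these two estimates give
\[
[F]\le C_2\big([r^2]+\epsilon^2[u^2]\big)
\]
for small $\epsilon$, with $C_2$ independent of $\epsilon$. Then \eqref{eq:sum} implies $J_1\le0$ for small $\epsilon$, a contradiction. Therefore $\rho(\alpha,\beta)^2\ge1-2C_1\epsilon^2$.
\end{proof}

\begin{theorem}\label{thm:choice}
Let $(\alpha,\beta)$ be as in Theorem \ref{thm:main}. Let $\mathcal P$ be a nonempty finite set of pairs $(\alpha',\beta')$ with $0\le\beta'<1$ and $0<\alpha'<2(1-\beta')$. The systems in Theorem \ref{thm:main} can be chosen so that the mMWRK method satisfies
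\begin{equation}\label{eq:gap}
\rho(\alpha',\beta')\ge1-C\delta^2\quad\text{for all }j\in H\text{ and }(\alpha',\beta')\in\mathcal P,
\end{equation}
with $C$ independent of $\delta$ and $j$. Consequently, for every $K\ge1$, there is a rational matrix $A$ for which no algorithm can select, for every rational $b\in\Rc(A)$, a pair in $\mathcal P\cup\{(\alpha,\beta)\}$ whose asymptotic rate is at least $1/K$ times the best rate in this set.
\end{theorem}

\begin{proof}
Let the $\hat a_i$ be the vector $\mu_1$ and the normalized vectors $g_\tau$ of the base design. They vanish in the three coordinates that belong to the modes $R\chi_j$. Hence $\norm{\Pi\bar Y_0}^2\ge3R^2$, whereas $(I-\Pi)\bar Y_0$ does not depend on $R$. We choose $R$ so large that \eqref{eq:init} holds for these rows, the error $\bar Y_0$, and every pair in $\mathcal P$.

Up to an isometry, the normalized rows of $A$ and the initial error $e^{(1)}=Y_0\xi(\nu_j,0)$ are within $O(\delta)$ of these data, uniformly in $j$. So Lemma \ref{lem:slow} applies with $\epsilon=O(\delta)$ and gives \eqref{eq:gap}.

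If $j\in H$, the pair $(\alpha,\beta)$ has a rate of at least $\delta/(2P)$, while the pairs in $\mathcal P$ have rates $O(\delta^2)$. For small $\delta$, the algorithm must select $(\alpha,\beta)$. If $j\notin H$, this pair has a negative rate, while the pairs in $\mathcal P$ have positive rates by Theorem \ref{thm:below}. The algorithm must then select a pair in $\mathcal P$. Its output would therefore decide $H$.
\end{proof}

\begin{remark}
With $\mathcal P=\{(1,0)\}$, Theorem \ref{thm:choice} shows that it is undecidable whether mMWRK with the given pair is asymptotically faster than MWRK. With $\mathcal P=\{(0.75,0.5)\}$ and $(\alpha,\beta)=(0.75,0.75)$, it applies to the default pair and the best pair of the experiments in \cite{WZW}. On the convergent systems, the latter needs asymptotically $O(1/\delta)$ iterations per digit of accuracy, and the former needs $\Omega(1/\delta^2)$.
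\end{remark}

\section{Conclusions}\label{sec:end}

For rational $\alpha\in(0,2)$ and $\beta\in(0,1)$, the line $\alpha=2(1-\beta)$ separates two regimes of the mMWRK method. Below it, the method converges on every consistent system. Above it, the convergence of both mMWRK and mFDBK is undecidable. A pair above the line can make mMWRK faster than prescribed pairs below it by an arbitrarily large factor, but no algorithm can always recognize when it does. A parameter rule that goes beyond the line must therefore rely on sufficient conditions, on special structure of the system, or on safeguards during the iteration.

Our matrices are large and specially constructed, and the simulation uses exact arithmetic, so the results do not describe typical floating-point runs. We have not treated the line itself, and we make no claim about mFDBK below it. Theorem \ref{thm:choice} concerns a finite set of candidates and does not settle optimization over all pairs. It also remains open whether convergence for every right-hand side can be decided from the coefficient matrix.

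\end{document}
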